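\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{Interpretable Feature Aggregation in Any Dimension:\\ Correlation Threshold and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing groups of features by their averages makes a regression model smaller and keeps it readable, at the cost of some bias. Bonetti, Metelli and Restelli proved that averaging two standardized features is profitable exactly when $1-\hat\rho\le 2\sigma^2/((n-1)(w_1-w_2)^2)$. This threshold and its later extensions concern one pair at a time, and they do not control the model built on a whole partition.

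In this paper, we give a finite-sample threshold for reducing any number of features to $d$ averages. It is an exact equivalence for equicorrelated features, where it contains the bivariate theorem, and for every other design it determines the necessary number of averages within a factor of four. We then remove the knowledge of the coefficients. Under the same threshold, any estimator can be converted into a model on $O(d/\sqrt\eta)$ averages, adding at most a fraction $\eta$ of the minimax error, simultaneously for all test distributions. Finally, we give a polynomial-time algorithm whose partition makes ordinary least squares minimax optimal up to a universal constant. This holds on every fixed design and adapts to the unknown spread of the coefficients. Neither the pairwise rule nor any unsupervised partition has this property.
\end{abstract}

\section{Introduction}\label{sec:intro}

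Regression problems often come with many more features than the data can support, and with strong correlations among them. Principal components and shrinkage reduce the variance, but they leave a different weight on every feature. A model that uses a few \emph{averages} of features is much easier to read. It is therefore natural to ask how many averages are needed, and how much accuracy is lost by insisting on them.

\citet{bonetti2023a} answered the first question for two standardized features with sample correlation $\hat\rho$, coefficients $w_1,w_2$, noise variance $\sigma^2$ and $n$ samples. Their main result (Theorems 6 and 7 in that paper) is that the average does not increase the Mean Squared Error (\emph{MSE}) if and only if
\begin{equation}\label{eq:old}
1-\hat\rho\le\frac{2\sigma^2}{(n-1)(w_1-w_2)^2}.
\end{equation}
With $D$ features, their analysis still compares a bivariate regression with a univariate one, and their algorithm LinCFA applies Equation \eqref{eq:old} pair by pair. The biases of different pairs can add up: the resulting model can be worse than the full regression by a factor of order $D$, even when the true coefficients are used (Section \ref{sec:examples}).

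In this paper, we analyze the whole partition. Let $\delta$ bound the differences $|w_i-w_j|$, and let $\nu_m$ be the largest possible value of the least eigenvalue of the correlation matrix of $m$ of the features. We show that the counterpart of Equation \eqref{eq:old} for $d$ averages is
\begin{equation}\label{eq:thr}
\nu_{d+1}\le\frac{2d^2\sigma^2}{(n-1)\delta^2}.
\end{equation}
For the requirement that every subset of the features can be aggregated without loss, this condition is necessary with $d$ averages and sufficient with $4d$. For equicorrelated features we obtain an exact equivalence (Theorem \ref{thm:main}).

Like Equation \eqref{eq:old}, that result lets the partition depend on the true coefficients. Our other results use only the data, and their benchmark is the best of \emph{all} estimators. Under Equation \eqref{eq:thr}, $O(d/\sqrt\eta)$ averages are enough to come within a factor $1+\eta$ of the minimax error, for any test covariance and also for $D>n$ (Theorem \ref{thm:any}). Moreover, a partition computed from the data and $\sigma$ alone makes least squares minimax optimal on every fixed design, up to a universal constant and with no logarithmic factor (Theorems \ref{thm:minimax} and \ref{thm:alg}).

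\medskip\noindent\textbf{Outline:}
Section \ref{sec:prel} fixes the notation and reviews earlier work. Section \ref{sec:method} describes the rounding procedure behind all our upper bounds. Section \ref{sec:analysis} derives the threshold, and Section \ref{sec:general} treats unknown coefficients and presents the algorithm. Section \ref{sec:examples} compares it with pairwise and unsupervised rules, and Section \ref{sec:concl} concludes. Appendices \ref{app:any}--\ref{app:unsup} contain the longer proofs.

\section{Preliminaries}\label{sec:prel}
This section sets up the problem (Section \ref{sec:notation}) and places it in the literature (Section \ref{sec:related}).

\subsection{Notation and Assumptions}\label{sec:notation}
We observe $\y=\X w+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$ known. The matrix $\X\in\R^{n\times D}$ is fixed and its columns are standardized, so that $\hat R=\X^T\X/(n-1)$ is the sample correlation matrix. For $S\succeq0$ we write $\|v\|_S^2=v^TSv$. If the features of an independent test sample have mean zero and covariance $\Sigma$, the \emph{MSE} of an estimator $\hat w$ is $\sigma^2$ plus the \emph{excess error}
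\[
\cE_\Sigma(\hat w,w)=\E\|\hat w-w\|_\Sigma^2 .
\]
The \emph{spread} of $w$ is $\delta(w)=\max_{i,j}|w_i-w_j|$, and $K_\delta=\{w:\delta(w)\le\delta\}=\R\one+[-\delta/2,\delta/2]^D$. The \emph{minimax error} is
\[
\cE^*_\Sigma(\delta)=\inf_{\hat w}\sup_{w\in K_\delta}\cE_\Sigma(\hat w,w),
\]
where the infimum is over all, possibly randomized, estimators.

For a partition $\cP$ of the features into $|\cP|$ groups, $V_\cP\subseteq\R^D$ is the space of vectors that are constant on each group. The linear models on the group averages are exactly those with coefficients in $V_\cP$. Hence least squares on the averages has fitted values $\Pi_\cP\y$, where $\Pi_\cP$ is the orthogonal projection on $\X V_\cP$.

The eigenvalues of $S$ are $\lambda_1(S)\ge\lambda_2(S)\ge\dots$, and $S_{FF}$ is its principal submatrix on the index set $F$. We define
\[
\nu_m(S)=\max_{|F|=m}\lambda_{\min}(S_{FF}),\qquad \nu_m=\nu_m(\hat R),
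\]
with $\nu_m(S)=\lambda_m(S)=0$ for $m>D$. Thus $\nu_m$ is small when any $m$ features are nearly collinear. By interlacing, $\nu_m(S)$ is non-increasing in $m$ and $\nu_m(S)\le\lambda_m(S)$. In particular, $\nu_1=1$ and $\nu_2=1-\min_{i\ne j}|\hat R_{ij}|$.

In statements on running time, eigendecompositions, convex quadratic programs and semidefinite programs of polynomial size count as polynomial-time operations; we do not track numerical precision.

\subsection{Existing methods}\label{sec:related}

\subsubsection{Unsupervised Aggregation}
Whether a \emph{given} set of linear restrictions improves least squares is a classical question \citep{wallace1972}. \citet{park2007} regress on the averages of hierarchical clusters, and find the correlation above which a block of equicorrelated features is better replaced by a single average. \citet{buhlmann2013} cluster by canonical correlation and then apply the Lasso. Proposition \ref{prop:unsup} shows that groups formed without the target cannot be optimal on all designs.

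\subsubsection{Supervised Aggregation}
The closest works are \citet{bonetti2023a} and its extensions to non-linear and generalized linear models \citep{bonetti2023b} and to several targets \citep{bonetti2024}. Their guarantees concern single aggregation steps. Another line of work makes coefficients equal through penalties or constraints \citep{bondell2008,ke2015,she2022}, or aggregates along a given tree \citep{manage2026}. Its theory is mainly aimed at coefficients that are, at least approximately, grouped already. The general oracle inequalities of \citet{she2022} pay for the logarithm of the number of partitions, which is of order $D\log d$, whereas the full regression pays only $D$. We assume no grouping in $w$ and no condition on the design.

\subsubsection{Rounding and Minimax Estimation}
Our rounding procedure belongs to the family of discrepancy walks that goes back to \citet{beck1981}. Avoiding the large eigenvalues of the unrounded columns is an idea of \citet{larsen2019}, and \citet{chee2025} use such walks to quantize neural networks under spectral decay. For the Gram--Schmidt walk \citep{bansal2018}, \citet{harshaw2024} prove a ridge-type bound on the covariance of the rounding error. Up to constants, it is the case $m=\nu=1$ of our Lemma \ref{lem:cov}, in which the column norms are replaced by the possibly much smaller $\nu_m$.

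The set of mean vectors $\X K_\delta$ is the sum of a line and a zonotope, that is, a linear image of a cube. For orthogonal designs its minimax error is known up to a constant \citep{donoho1990}, and for general convex sets the minimax error is determined by a local entropy \citep{neykov2023}. The general guarantees that we know for linear or efficient estimators lose logarithmic factors, for polytopes \citep{javanmard2012}, for a class that includes zonotopes \citep{juditsky2018}, and for type-2 bodies and symmetric norms \citep{neykov2025,neykov2026}. Theorem \ref{thm:minimax} removes this loss for $\X K_\delta$. To our knowledge, this is new even without the requirement of aggregation.

\section{Proposed Methodology}\label{sec:method}
A coefficient vector with $d$ distinct entries is a model on $d$ averages. We therefore build a partition by moving most entries of a vector $v\in K_\delta$ onto a grid of $q+1$ values. Rounding each entry separately would ignore the correlations. Algorithm \ref{alg:round} moves all unrounded entries together, along the direction in which the corresponding features are most collinear, so that the errors cancel in the prediction. It stops when at most $k$ entries are off the grid.

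\begin{algorithm}[ht]
\caption{\textsc{Round}$(v,S,\delta,q,k)$}\label{alg:round}
\begin{algorithmic}
\Require $v\in K_\delta$; matrix $S\succeq0$; integers $q\ge1$, $k\ge0$
\Ensure a vector with at most $q+k+1$ distinct entries
\State $h\gets\delta/q$;\quad $\Gamma\gets\{\min_iv_i+jh:\ j=0,\dots,q\}$
\State for each $i$, fix consecutive points $a_i<b_i$ of $\Gamma$ with $a_i\le v_i\le b_i$
\While{$F=\{i:v_i\notin\Gamma\}$ has more than $k$ elements}
\State $u\gets$ unit eigenvector of $S_{FF}$ for its least eigenvalue, extended by zero outside $F$
\State $s_\pm\gets$ largest $s>0$ such that $v\pm su\in\prod_i[a_i,b_i]$
\State $v\gets v+s_+u$ with probability $s_-/(s_++s_-)$, and $v\gets v-s_-u$ otherwise
\EndWhile
\State\Return $v$
\end{algorithmic}
\end{algorithm}

Each step has conditional mean zero and puts at least one more entry on the grid, where it stays. Hence there are at most $D$ steps.

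\section{$D$-dimensional Analysis}\label{sec:analysis}
This section compares the regression on the averages with the regression on all the features. Subsection \ref{sec:setting} states the question, Subsections \ref{sec:var} and \ref{sec:bias} evaluate variance and bias, and Subsection \ref{sec:thr} combines them.

\subsection{Setting}\label{sec:setting}
In this section $\hat R$ is invertible, so that the full regression is well defined, and $\delta>0$. Unless stated otherwise, $\Sigma=\hat R$. This is the fixed-design error, and it is also the identification of sample and population moments made in the asymptotic analysis of \citet{bonetti2023a}. As in that paper, the partition may depend on $w$ but not on the noise.

We call the features \emph{$d$-aggregable} if the following holds: for every subset $F$ of them and every linear model on $F$ with spread at most $\delta$, there is a partition of $F$ into at most $d$ groups whose regression has \emph{MSE} no larger than the full regression on $F$. Subsets are included so that the property is preserved when features are dropped. They play no role when $D=d+1$, and in particular in the bivariate case.

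\subsection{Variance Analysis}\label{sec:var}
We first recall the standard effect of a fixed partition.

\begin{lemma}\label{lem:bv}
Passing from the full regression to the averages of $\cP$ decreases the variance and increases the squared bias, respectively, by
\[
\Delta_{var}=\frac{\sigma^2(D-|\cP|)}{n-1},\qquad \Delta_{bias}=\min_{v\in V_\cP}\|w-v\|_{\hat R}^2 .
\]
\end{lemma}
\begin{proof}
We have $\E\|\Pi_\cP\y-\X w\|^2=\|(I-\Pi_\cP)\X w\|^2+\sigma^2|\cP|$, and the full regression corresponds to the partition into singletons. It remains to divide by $n-1$.
\end{proof}

\subsection{Bias Analysis}\label{sec:bias}
The variance depends only on the number of groups, so the task is to find few groups with a small bias. The next lemma bounds the bias that Algorithm \ref{alg:round} creates.

\begin{lemma}\label{lem:round}
The output $\tilde v$ of \textsc{Round}$(v,S,\delta,q,k)$ satisfies $\E\tilde v=v$ and
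\[
\E\|\tilde v-v\|_S^2\le\frac{\delta^2}{4q^2}\sum_{j=1}^D\nu_{\max(j,k+1)}(S).
\]
\end{lemma}
\begin{proof}
Write the steps as $v^{t+1}=v^t+s_tu_t$, with unrounded sets $F_t$. Put $c_j=\nu_{\max(j,k+1)}(S)$, so that $c_1\ge\dots\ge c_{D+1}=0$. The sequence $v^t$ is a martingale with at most $D$ steps, and $|F_t|>k$ at each of them. Therefore $\E\tilde v=v$ and
\[
\E\|\tilde v-v\|_S^2=\E\sum_ts_t^2\,u_t^TSu_t\le\E\sum_ts_t^2\,c_{|F_t|}.
\]
The potential $\phi(v)=\sum_i(v_i-a_i)(b_i-v_i)$ satisfies $0\le\phi(v^t)\le|F_t|h^2/4$. Since $\|u_t\|=1$, the conditional mean of $\phi(v^t)-\phi(v^{t+1})$ equals that of $s_t^2$. Summing from the first time at which $|F_t|\le j$, we get
\[
\E\sum_ts_t^2\,\mathbb 1\{|F_t|\le j\}\le jh^2/4 .
\]
Finally, $c_{|F_t|}=\sum_{j=|F_t|}^D(c_j-c_{j+1})$, so the error is at most $\frac{h^2}4\sum_jj(c_j-c_{j+1})=\frac{h^2}4\sum_jc_j$.
\end{proof}

\subsection{Correlation Threshold}\label{sec:thr}
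We can now state the $D$-dimensional form of Equation \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $1\le d<D$.
\begin{enumerate}
\item[(i)] If the features are $d$-aggregable, then Equation \eqref{eq:thr} holds.
\item[(ii)] If Equation \eqref{eq:thr} holds, then the features are $4d$-aggregable.
\item[(iii)] Let all off-diagonal entries of $\hat R$ equal $\hat\rho$, and let $\Sigma$ be any correlation matrix whose off-diagonal entries all equal some $\rho<1$. Then the features are $d$-aggregable if and only if
\begin{equation}\label{eq:equi}
\hat\rho\ge1-\frac{2d^2\sigma^2}{(n-1)\delta^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=\delta/d$, and let $W_\cP(w)=\min_{v\in V_\cP}\|w-v\|^2$ be the within-group sum of squares. A group of size $s$ contributes to it $\frac1s\sum_{i<j}(w_i-w_j)^2$, the sum being over its pairs. Hence, for $w^\circ=(0,h,\dots,dh)$ and every partition of $d+1$ features,
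\begin{equation}\label{eq:ss}
W_\cP(w^\circ)\ge(d+1-|\cP|)\,h^2/2 .
\end{equation}

(i) Take $d+1$ features that attain $\nu_{d+1}$, with coefficients $w^\circ$. Some partition with $|\cP|\le d$ has $\Delta_{bias}\le\Delta_{var}$, while $\Delta_{bias}\ge\nu_{d+1}W_\cP(w^\circ)$. Lemma \ref{lem:bv} and Equation \eqref{eq:ss} give $\nu_{d+1}h^2/2\le\sigma^2/(n-1)$, which is Equation \eqref{eq:thr}.

(ii) Equation \eqref{eq:thr} passes to subsets, so it is enough to treat the whole set. If $D\le4d$ we keep the singletons. Otherwise we apply Lemma \ref{lem:round} with $v=w$, $S=\hat R$, $q=2d$ and $k=d$. The level sets of some outcome form a partition with $|\cP|\le3d+1$ and
\[
\Delta_{bias}\le\frac{\delta^2}{16d^2}D\nu_{d+1}\le\frac D8\cdot\frac{\sigma^2}{n-1}.
\]
Since $D\ge4d+1$ implies $D/8\le D-3d-1$, this is at most $\Delta_{var}$.

(iii) Consider any $m$ of the features, and let $Q$ be the Euclidean projection on $V_\cP$. Since $\one\in V_\cP$, it commutes with $\hat R$ and $\Sigma$, which act on $V_\cP^\perp$ as the scalars $1-\hat\rho$ and $1-\rho$. The aggregated estimator is then $Q$ times the full one, and
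\[
\Delta_{bias}=(1-\rho)W_\cP(w),\qquad\Delta_{var}=\frac{\sigma^2(m-|\cP|)}{n-1}\cdot\frac{1-\rho}{1-\hat\rho}.
\]
Equation \eqref{eq:ss} now gives necessity. For sufficiency, cut an interval of length $\delta$ containing the coefficients into $d$ pieces of length $h$, and group the features accordingly. A singleton contributes $0$ to $W_\cP(w)$, and a group of size $s\ge2$ contributes at most $sh^2/4\le(s-1)h^2/2$. So $W_\cP(w)\le(m-|\cP|)h^2/2$, and Equation \eqref{eq:equi} gives $\Delta_{bias}\le\Delta_{var}$.
\end{proof}

\begin{remark}
For $D=2$, $d=1$ and $\delta=|w_1-w_2|$, part (iii) is the finite-sample threshold of Equation \eqref{eq:old}, with the same constant. The computation for a single group is that of \citet{park2007}.
\end{remark}

\begin{remark}\label{rem:d0}
Let $d_0$ be the least $d\ge1$ that satisfies Equation \eqref{eq:thr}. By Theorem \ref{thm:main}, the least sufficient number of averages lies between $d_0$ and $4d_0$. Two easily computed bounds on $d_0$ follow from $\nu_m\le\min(1,\lambda_m(\hat R))$:
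\begin{itemize}
\item we always have $d_0\le\lceil\delta\sqrt{(n-1)/2}\,/\sigma\rceil$, however large $D$ is;
\item if $\lambda_j(\hat R)\le Lj^{-a}$, then $d_0\le\lceil b^{1/(a+2)}\rceil$ with $b=L(n-1)\delta^2/(2\sigma^2)$, although up to $b^{1/a}$ principal components can have a variance above the right-hand side of Equation \eqref{eq:old}.
\end{itemize}
\end{remark}

\section{Generalization: unknown coefficients}\label{sec:general}
From now on the partition is computed from the data, and $\hat R$ may be singular. We first allow an arbitrary test covariance. We then compute the fixed-design minimax error and give an algorithm that attains it up to a constant.

\subsection{Arbitrary test covariance}
The threshold of Equation \eqref{eq:thr} also governs the number of averages needed to imitate an arbitrary estimator.

\begin{theorem}\label{thm:any}
Let $\delta,\eta>0$, let $d\ge1$ satisfy Equation \eqref{eq:thr}, and let $\hat w$ be any estimator with values in $K_\delta$. There is a randomized polynomial-time procedure, which does not use $\Sigma$, that turns $\hat w$ into a linear model $\tilde w$ on at most $8(d+1)+\lceil9d/\sqrt\eta\,\rceil$ averages, such that
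\[
\cE_\Sigma(\tilde w,w)\le\cE_\Sigma(\hat w,w)+\eta\,\cE_\Sigma^*(\delta)\qquad\text{for every $w$ and every $\Sigma\succeq0$.}
\]
\end{theorem}
\begin{proof}
A mixture of runs of Algorithm \ref{alg:round} has an error covariance below $\eta$ times the van Trees lower bound, in the semidefinite order. The full proof is in Appendix \ref{app:any}.
\end{proof}

\begin{remark}
Projecting an estimator on $K_\delta$ in the seminorm $\|\cdot\|_\Sigma$ does not increase its error on $K_\delta$. Hence models on this number of averages attain the minimax error within a factor $1+\eta$. In this statement the weights of the averages are those produced by the rounding, and they are not refitted.
\end{remark}

\begin{remark}
The order $d_0$ cannot be reduced uniformly over subsets of features. If $2d\le d_0$, then $\nu_{2d}\ge\nu_{d_0}>d_0^2\sigma^2/(2(n-1)\delta^2)$. Take $2d$ features that attain $\nu_{2d}$, with coefficients spaced by $\delta/(2d)$. As in Equation \eqref{eq:ss}, every model on $d$ averages, however it is chosen, has fixed-design error at least $\nu_{2d}\,\delta^2/(8d)$. This is more than $d_0^2/(32d^2)$ times the error of the full regression.
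\end{remark}

\subsection{Minimax error}
In the rest of the paper $\Sigma=\hat R$. The sum of all the features, $\X\one$, belongs to every aggregated model. Let $\Pi_0$ be the projection on its span, and let $\Xb=(I-\Pi_0)\X$. We call a pair $(H,\Lambda)$ \emph{feasible} if
\[
0\preceq H\preceq I-\Pi_0,\qquad\Lambda\text{ is diagonal},\qquad\Xb^T(I-H)\Xb\preceq\Lambda ,
\]
and we consider the semidefinite program
\begin{equation}\label{eq:psi}
\Psi(\delta)=\min_{(H,\Lambda)\text{ feasible}}\Big\{\sigma^2\tr H+\frac{\delta^2}4\tr\Lambda\Big\}.
\end{equation}
The first term is a variance and the second bounds a worst-case bias. Semidefinite relaxations of this kind are also used by \citet{zhang2013} and \citet{juditsky2018}. The point of the next theorem is that this one loses only a constant.

\begin{theorem}\label{thm:minimax}
There is a universal constant $c>0$ such that, for every design with $\X\one\ne0$ and every $\delta\ge0$,
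\[
c\,\frac{\Psi(\delta)+\sigma^2}{n-1}\le\cE^*_{\hat R}(\delta)\le\frac{\Psi(\delta)+\sigma^2}{n-1}.
\]
\end{theorem}
\begin{proof}
The upper bound is attained by a linear estimator. The lower bound compares the intrinsic volumes of a zonotope with those of a cube. Both are proved in Appendix \ref{app:minimax}.
\end{proof}

\begin{remark}
For $D=2$ we have $\Xb=g\,(1,-1)$, where $g$ is half the difference of the two columns. Then $\Psi(\delta)=\min\{\sigma^2,\delta^2\|g\|^2\}=\min\{\sigma^2,(n-1)(1-\hat\rho)\delta^2/2\}$, and the minimum changes branch exactly at the threshold of Equation \eqref{eq:old}.
\end{remark}

\subsection{$D$-dimensional algorithm}
Algorithm \ref{alg:main} builds one partition for each complexity level $l$ and selects among them by penalized least squares, in the manner of \citet{birge2001}. Its output is used like that of LinCFA: the features of each group are averaged, and ordinary least squares is run on the same data.

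\begin{algorithm}[ht]
\caption{Spectral Features Aggregation}\label{alg:main}
\begin{algorithmic}
\Require features $\X$; target $\y$; noise level $\sigma$
\Ensure a partition $\hat\cP$ of the features
\State $r\gets\max(1,\rank\Xb)$
\For{$l=1,\dots,r-1$}
\State $(H_l,\Lambda_l)\gets$ feasible pair that minimizes $\tr\Lambda$ subject to $\tr H\le l$
\State $\delta_l\gets2\sigma\sqrt{l/\tr\Lambda_l}$
\State $P_l\gets$ projection on the eigenvectors of $H_l$ with eigenvalue larger than $1/2$
\State $\hat v_l\gets$ a minimizer of $\|\Xb v-P_l\y\|$ subject to $\|v\|_\infty\le\delta_l/2$
\State $\cP_l\gets$ level sets of $\tilde v_l=\textsc{Round}(\hat v_l,\Xb^T\Xb,\delta_l,l,2l)$
\EndFor
\State $\cP_r\gets$ singletons for a column basis of $\Xb$, and one group for the remaining features
\State $\hat l\gets\arg\min_{l\le r}\{\|\y-\Pi_{\cP_l}\y\|^2+30\,l\sigma^2\}$
\State\Return $\hat\cP=\cP_{\hat l}$
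\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every design and every $w\in\R^D$, Algorithm \ref{alg:main} satisfies
\[
\E\Big[\|\Pi_{\hat\cP}\y-\X w\|^2+\sigma^2|\hat\cP|\Big]\le140\,\big(\Psi(\delta(w))+\sigma^2\big).
\]
In particular, if $\X\one\ne0$, least squares on the averages of $\hat\cP$ has excess error at most $C\,\cE^*_{\hat R}(\delta(w))$, where $C$ is a universal constant.
\end{theorem}
\begin{proof}
The partition $\cP_l$ sees the noise only through a subspace of dimension at most $2l$, so no union bound over partitions is needed. The inequality is proved in Appendix \ref{app:alg}, and the last claim follows from Theorem \ref{thm:minimax}.
\end{proof}

\section{Analytical Validation}\label{sec:examples}
This section shows, on two explicit designs, that the guarantee of Theorem \ref{thm:alg} fails for the earlier approaches. We report no experiments.

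\subsection{Pairwise aggregation}
Take two features with $1-\hat\rho=\sigma^2/((n-1)\delta^2)<1$, and repeat each of them $D/2$ times. Give coefficient $0$ to the copies of the first and $\delta$ to the copies of the second. Every pair satisfies Equation \eqref{eq:old}, so LinCFA with the true coefficients returns a single group. Its squared bias is
\[
\Big(\frac D2\Big)^2\frac{(1-\hat\rho)\delta^2}2=\frac{D^2}8\cdot\frac{\sigma^2}{n-1}.
\]
The full regression has excess error at most $D\sigma^2/(n-1)$, and the gap persists under a small perturbation that makes $\hat R$ invertible. For the unperturbed design $\rank\Xb=1$, so $\Psi\le\sigma^2$ and Algorithm \ref{alg:main} has excess error at most $280\sigma^2/(n-1)$ for all $D$.

\subsection{Unsupervised aggregation}
The next result applies to every clustering method that looks only at the features.

\begin{proposition}\label{prop:unsup}
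For every large enough $k$ there are a standardized design and a noise level with $\Psi(2)\le2k\sigma^2$, such that every, possibly random, partition $\cP$ chosen without $\y$ and $w$ satisfies
\[
\sup_{w\in K_2}\E\|\Pi_\cP\y-\X w\|^2\ge\frac{k^2\sigma^2}{256\log k}.
\]
\end{proposition}
\begin{proof}
The features are indexed by the vertices of a $k$-dimensional cube; see Appendix \ref{app:unsup}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
We have extended the bivariate correlation threshold to any number of features and of averages. We have also shown that, for coefficients of bounded spread, restricting a linear model to averages costs at most a constant factor in the minimax error, whatever the design.

The results have some limitations. Outside the equicorrelated case, the threshold leaves a factor of four in the number of averages, and the guarantees for refitted least squares concern the fixed-design error. The noise level is assumed known. The groups collect features with similar coefficients, so two features in a group need not be highly correlated. Finally, the constant $c$ obtained for Theorem \ref{thm:minimax} is very small, and the running time in Theorem \ref{thm:any} is a polynomial of high degree when $\Sigma$ is unknown. Better constants, random designs and spatially connected groups are natural directions for future work.

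\begin{thebibliography}{99}\small
\bibitem[Ball(1991)]{ball1991} Ball K (1991) Shadows of convex bodies. Trans Amer Math Soc 327.
\bibitem[Bansal et~al.(2018)]{bansal2018} Bansal N, Dadush D, Garg S, Lovett S (2018) The Gram--Schmidt walk: a cure for the Banaszczyk blues. STOC.
\bibitem[Beck and Fiala(1981)]{beck1981} Beck J, Fiala T (1981) ``Integer-making'' theorems. Discrete Appl Math 3.
\bibitem[Birg\'e and Massart(2001)]{birge2001} Birg\'e L, Massart P (2001) Gaussian model selection. J Eur Math Soc 3.
\bibitem[Blackwell(1956)]{blackwell1956} Blackwell D (1956) An analog of the minimax theorem for vector payoffs. Pacific J Math 6.
\bibitem[Bondell and Reich(2008)]{bondell2008} Bondell HD, Reich BJ (2008) Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. Biometrics 64.
\bibitem[Bonetti et~al.(2023a)]{bonetti2023a} Bonetti P, Metelli AM, Restelli M (2023a) Interpretable linear dimensionality reduction based on bias-variance analysis. arXiv:2303.14734.
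\bibitem[Bonetti et~al.(2023b)]{bonetti2023b} Bonetti P, Metelli AM, Restelli M (2023b) Nonlinear feature aggregation: two algorithms driven by theory. arXiv:2306.11143.
\bibitem[Bonetti et~al.(2024)]{bonetti2024} Bonetti P, Metelli AM, Restelli M (2024) Interpretable target-feature aggregation for multi-task learning based on bias-variance analysis. ECML PKDD.
\bibitem[B\"uhlmann et~al.(2013)]{buhlmann2013} B\"uhlmann P, R\"utimann P, van de Geer S, Zhang CH (2013) Correlated variables in regression: clustering and sparse estimation. J Statist Plann Inference 143.
\bibitem[Chee et~al.(2025)]{chee2025} Chee J, Backurs A, Heck R, Zhang L, Kulkarni J, Rothvoss T, Gopi S (2025) DiscQuant: a quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417.
\bibitem[Dadush et~al.(2019)]{dadush2019} Dadush D, Garg S, Lovett S, Nikolov A (2019) Towards a constructive version of Banaszczyk's vector balancing theorem. Theory Comput 15.
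\bibitem[Donoho et~al.(1990)]{donoho1990} Donoho DL, Liu RC, MacGibbon B (1990) Minimax risk over hyperrectangles, and implications. Ann Statist 18.
\bibitem[Harshaw et~al.(2024)]{harshaw2024} Harshaw C, S\"avje F, Spielman DA, Zhang P (2024) Balancing covariates in randomized experiments with the Gram--Schmidt walk design. J Amer Statist Assoc 119.
\bibitem[Javanmard and Zhang(2012)]{javanmard2012} Javanmard A, Zhang L (2012) The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462.
\bibitem[Juditsky and Nemirovski(2018)]{juditsky2018} Juditsky A, Nemirovski A (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann Statist 46.
\bibitem[Ke et~al.(2015)]{ke2015} Ke ZT, Fan J, Wu Y (2015) Homogeneity pursuit. J Amer Statist Assoc 110.
\bibitem[Larsen(2019)]{larsen2019} Larsen KG (2019) Constructive discrepancy minimization with hereditary L2 guarantees. STACS; arXiv:1711.02860.
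\bibitem[Manage et~al.(2026)]{manage2026} Manage S, Wang YS, Wells MT (2026) Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.
\bibitem[Nesterov(1998)]{nesterov1998} Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. Optim Methods Softw 9.
\bibitem[Neykov(2023)]{neykov2023} Neykov M (2023) On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans Inform Theory 69.
\bibitem[Neykov(2025)]{neykov2025} Neykov M (2025) Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
\bibitem[Neykov(2026)]{neykov2026} Neykov M (2026) Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.
\bibitem[Park et~al.(2007)]{park2007} Park MY, Hastie T, Tibshirani R (2007) Averaged gene expressions for regression. Biostatistics 8.
\bibitem[Schneider(2014)]{schneider2014} Schneider R (2014) Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press.
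\bibitem[She et~al.(2022)]{she2022} She Y, Shen J, Zhang C (2022) Supervised multivariate learning with simultaneous feature auto-grouping and dimension reduction. J R Stat Soc B 84; arXiv:2112.09746.
\bibitem[Spielman and Srivastava(2012)]{spielman2012} Spielman DA, Srivastava N (2012) An elementary proof of the restricted invertibility theorem. Israel J Math 190; arXiv:0911.1114.
\bibitem[Van Trees(1968)]{vantrees1968} Van Trees HL (1968) Detection, Estimation, and Modulation Theory, Part I. Wiley.
\bibitem[Wallace(1972)]{wallace1972} Wallace TD (1972) Weaker criteria and tests for linear restrictions in regression. Econometrica 40.
\bibitem[Zhang(2013)]{zhang2013} Zhang L (2013) Nearly optimal minimax estimator for high-dimensional sparse linear regression. Ann Statist 41.
\end{thebibliography}

\appendix

\section{Arbitrary test covariance: proof of Theorem \ref{thm:any}}\label{app:any}
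We use two published results.
\begin{itemize}
\item \emph{Restricted invertibility} \citep[Theorem 2, with $L=I$ and $\epsilon=1/2$]{spielman2012}. If $P$ is a $j\times j$ orthogonal projection of rank $r\ge4$, then $\nu_{\lfloor r/4\rfloor}(P)>r/(4j)$.
\item \emph{The van Trees inequality} \citep{vantrees1968}. Let the entries of $w$ be independent with density $\frac2\delta\cos^2(\pi t/\delta)$ on $[-\delta/2,\delta/2]$, whose Fisher information is $4\pi^2/\delta^2$. Then every estimator has average excess error at least $\tr(\Sigma J^{-1})$, where $J=\X^T\X/\sigma^2+(4\pi^2/\delta^2)I$. Since this prior is supported on $K_\delta$,
\begin{equation}\label{eq:vt}
\cE^*_\Sigma(\delta)\ge\tr(\Sigma J^{-1})\qquad\text{for every }\Sigma\succeq0 .
\end{equation}
\end{itemize}
In the next two lemmas, $m\ge1$ and $\nu>0$ satisfy $\nu_m\le\nu$, and $M=I+\hat R/(8\nu)$.

\begin{lemma}\label{lem:compare}
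Let $Y\succeq0$ and $S=M^{1/2}YM^{1/2}$. Then $\nu_{\max(j,8m)}(S)\le2\lambda_{\lceil j/2\rceil}(Y)$ for all $j\ge1$. In particular, $\sum_{j=1}^D\nu_{\max(j,8m)}(S)\le4\tr Y$.
\end{lemma}
\begin{proof}
By monotonicity it is enough to treat $8m\le j\le D$. Let $F$ attain $\nu_j(S)$. Let $P$ be the projection on the eigenvectors of $\hat R_{FF}$ with eigenvalue larger than $8\nu$, so that $\hat R_{FF}\succeq8\nu P$. If $\rank P\ge j/2\ge4m$, restricted invertibility gives $\nu_m(P)>1/8$, and then $\nu_m>\nu$, a contradiction. So there is a space of vectors $u$ supported on $F$, of dimension at least $\lceil j/2\rceil$, on which $u^TMu\le2\|u\|^2$. On this space
\[
u^TSu\ge\nu_j(S)\|u\|^2\ge\tfrac12\nu_j(S)\,u^TMu .
\]
The claim follows from the Courant--Fischer theorem applied to the vectors $M^{1/2}u$.
\end{proof}

Lemmas \ref{lem:round} and \ref{lem:compare} control one quadratic form at a time. We obtain a single distribution that controls all of them by the approachability argument of \citet{blackwell1956}. A similar use of duality in discrepancy theory appears in \citet{dadush2019}.

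\begin{lemma}\label{lem:cov}
Given $v\in K_\delta$ and $q\ge1$, one can sample in polynomial time a vector $\tilde v$ with at most $8m+q$ distinct entries, such that $\E\tilde v=v$ and
\[
\E(\tilde v-v)(\tilde v-v)^T\preceq\frac{2\delta^2}{q^2}M^{-1}.
\]
\end{lemma}
\begin{proof}
Let $h=\delta/q$. For $Y\succeq0$, run \textsc{Round}$(v,S,\delta,q,8m-1)$ with $S=M^{1/2}YM^{1/2}$, and put $z=M^{1/2}(\tilde v-v)/h$. By Lemmas \ref{lem:round} and \ref{lem:compare},
\begin{equation}\label{eq:oneY}
\E z=0,\qquad\E\,z^TYz\le\tr Y .
\end{equation}
There are at most $D$ steps, each of length at most $h\sqrt D$ and in a direction with $u^TSu\le\nu_{8m}(S)\le2\tr Y$. So we always have $z^TYz\le2D^3\tr Y$.

Set $W_0=0$. For $t=1,\dots,T$, let $B_t$ be the positive part of the symmetric matrix $W_{t-1}$, and let
\[
Y_t=B_t+\frac{\tr B_t}{2D}I\qquad(Y_t=I\text{ if }B_t=0).
\]
Obtain $z_t$ from a fresh run with $Y=Y_t$, and set $W_t=W_{t-1}+G_t$ with $G_t=z_tz_t^T-\frac32I$. Since $Y_t\succeq\frac{\tr Y_t}{3D}I$, we have $\|z_t\|^2\le6D^4$, and so $\|G_t\|_{\mathrm F}\le8D^4$ in the Frobenius norm. If $B_t\neq0$, Equation \eqref{eq:oneY} gives, conditionally on the past,
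\[
\E\tr(B_tG_t)\le\tr Y_t-\tfrac32\tr B_t=0 ,
\]
and the left-hand side vanishes if $B_t=0$. Now $\|B_{t+1}\|_{\mathrm F}$ is the distance from $W_t$ to the negative semidefinite cone, which contains $W_{t-1}-B_t$. Therefore $\|B_{t+1}\|_{\mathrm F}\le\|B_t+G_t\|_{\mathrm F}$, and by induction $\E\|B_{T+1}\|_{\mathrm F}^2\le64D^8T$. It follows that $\E W_T\preceq8D^4\sqrt T\,I$.

With $T=256D^8$ we get $\frac1T\sum_t\E z_tz_t^T\preceq2I$. The output of a uniformly chosen run therefore has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Apply Lemma \ref{lem:cov}, conditionally on $v=\hat w$, with $m=d+1$, with $q=\lceil9d/\sqrt\eta\,\rceil$, and with $\nu$ equal to the right-hand side of Equation \eqref{eq:thr}. Then $M=I+\delta^2\X^T\X/(16d^2\sigma^2)$, and
\[
\frac{2\delta^2}{q^2}M^{-1}\preceq\eta\Big(\frac{81d^2}{2\delta^2}I+\frac{81}{32\sigma^2}\X^T\X\Big)^{-1}\preceq\eta J^{-1},
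\]
because $81/2>4\pi^2$. The rounding error has conditional mean zero, so
\[
\cE_\Sigma(\tilde w,w)=\cE_\Sigma(\hat w,w)+\E\|\tilde w-\hat w\|_\Sigma^2\le\cE_\Sigma(\hat w,w)+\eta\tr(\Sigma J^{-1}).
\]
Equation \eqref{eq:vt} concludes the proof.
\end{proof}

\begin{remark}
If $\Sigma$ is known, Equation \eqref{eq:oneY} shows that a single run with $S=\Sigma$ is enough.
\end{remark}

\section{Minimax error: proof of Theorem \ref{thm:minimax}}\label{app:minimax}
Write $\Psi=\Psi(\delta)$, $A=\frac\delta2\Xb$ and $Z=A[-1,1]^D$. Then $\X K_\delta$ is the orthogonal sum of the line $\R\X\one$ and the zonotope $Z$.

We will use the following observation here and in Appendix \ref{app:alg}. Let $(H,\Lambda)$ be feasible, and let $P$ project on the eigenvectors of $H$ with eigenvalue larger than $1/2$. Then $P\preceq2H$ and $I-P\preceq2(I-H)$, so
\begin{equation}\label{eq:proj}
P\Pi_0=0,\qquad\rank P\le2\tr H,\qquad\|(I-P)\Xb v\|^2\le2\|v\|_\infty^2\tr\Lambda .
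\end{equation}

\subsection{Upper bound}
Let $(H,\Lambda)$ be optimal in Equation \eqref{eq:psi}. As an estimator of $\X w$, the vector $(\Pi_0+H)\y$ has variance $\sigma^2(1+\tr H^2)\le\sigma^2(1+\tr H)$. Its squared bias is at most $\max_{z\in Z}z^T(I-H)z\le\frac{\delta^2}4\tr\Lambda$. Projecting it on the column space of $\X$ can only reduce the error.

\subsection{Lower bound}
The line $\R\X\one$ alone gives $(n-1)\cE^*_{\hat R}(\delta)\ge\sigma^2$, so we may assume $\Psi>3\sigma^2$. Let $k\ge1$ be the largest integer with $3k\sigma^2<\Psi$. Then $\Psi\le6k\sigma^2$.

We use the following known facts, where $\kappa_j$ is the volume of the unit ball $\mathbb B^j$.
\begin{itemize}
\item \emph{The $\pi/2$ theorem} \citep{nesterov1998}, in dual form. For every $D\times D$ matrix $B\succeq0$ there is a diagonal $\Lambda\succeq B$ with $\tr\Lambda\le\frac\pi2\max_{\theta\in[-1,1]^D}\theta^TB\theta$.
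\item \emph{Steiner's formula for zonotopes} \citep{schneider2014}. For an $N\times D$ matrix $B$, let $|B_F|=\det(B_F^TB_F)^{1/2}$ be the volume spanned by the columns in $F$. Then
\[
\vol\big(B[-1,1]^D+t\mathbb B^N\big)=\sum_{j=0}^N\kappa_{N-j}V_j\,t^{N-j},\qquad V_j=2^j\sum_{|F|=j}|B_F| .
\]
\item We have $\kappa_{i+j}\le\kappa_i\kappa_j$ and $\kappa_j\le(2\pi e/j)^{j/2}$.
\end{itemize}

\paragraph*{Step I: a factorization of the identity}
We claim that there are an integer $p>k/2$, an $n\times p$ matrix $U$ with orthonormal columns, and a $D\times p$ matrix $L$ with rows of norm at most one, such that
\begin{equation}\label{eq:fact}
AL=\tfrac\sigma2\,U .
\end{equation}
We use the exchange argument of optimal design. Choose $z_1,\dots,z_{2k}\in Z$ that maximize the determinant of $G=k\sigma^2I+\sum_iz_iz_i^T$, and let $H=I-k\sigma^2G^{-1}$. Then $0\preceq H\preceq I-\Pi_0$ and $\tr H=\sum_iz_i^TG^{-1}z_i$.

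Suppose that $\tr H\le k$. Then $z_i^TG^{-1}z_i\le1/2$ for some $i$. With $G_i=G-z_iz_i^T$, the Sherman--Morrison formula gives $z_i^TG_i^{-1}z_i\le1$. Since $\det(G_i+zz^T)=(1+z^TG_i^{-1}z)\det G_i$, maximality yields $z^TG^{-1}z\le z^TG_i^{-1}z\le1$ for all $z\in Z$. In other words, $z^T(I-H)z\le k\sigma^2$ on $Z$. The $\pi/2$ theorem then gives $\Psi\le(1+\pi/2)k\sigma^2<3k\sigma^2$, a contradiction.

So $\tr H>k$. Write $[z_1,\dots,z_{2k}]=A\Theta$, where $\Theta$ has entries in $[-1,1]$. Let $s_1\ge\dots\ge s_{2k}\ge0$ be the singular values of $A\Theta$, and let $p$ be the number of those with $s_j^2\ge k\sigma^2/2$. Then
\[
k<\tr H=\sum_{j=1}^{2k}\frac{s_j^2}{s_j^2+k\sigma^2}\le p+\frac{2k-p}3 ,
\]
so $p>k/2$. Let $U$ and $W$ collect the first $p$ left and right singular vectors, and set $L=\Theta W\operatorname{diag}(\sigma/(2s_j))$. The rows of $\Theta W$ have norm at most $\sqrt{2k}$, and $\sigma/(2s_j)\le1/\sqrt{2k}$ for $j\le p$. This proves the claim. Note also that $\Psi\le12p\sigma^2$.

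\paragraph*{Step II: reduction to dimension at most $25p$}
Let $P$ be as in Equation \eqref{eq:proj} for an optimal pair of Equation \eqref{eq:psi}. Let $E$ be the span of the ranges of $P$ and $U$, let $N=\dim E$, and let $\Pi_E$ be the projection on $E$. Then
\begin{equation}\label{eq:tail}
p\le N\le p+2\Psi/\sigma^2\le25p,\qquad\|z-\Pi_Ez\|^2\le2\Psi\le24p\sigma^2\quad\text{for all }z\in Z .
\end{equation}
Put $B=\Pi_EA$ and $Z'=\Pi_EZ=B[-1,1]^D$, and identify $E$ with $\R^N$. By Equation \eqref{eq:fact}, $BL=\frac\sigma2U$.

\paragraph*{Step III: intrinsic volumes}
We claim that the coefficients $V_j$ of $Z'$ satisfy
\begin{equation}\label{eq:iv}
\sigma^iV_{p-i}\le\binom pi V_p\qquad(0\le i\le p).
\end{equation}
The case $i=p$ is a volume bound for zonotopes in the spirit of \citet{ball1991}. Fix $F$ with $|F|=p-i$. There is a $p\times i$ matrix $O$ with orthonormal columns such that the columns of $UO$ are orthogonal to those of $B_F$. The columns of $B_F$ and of $BLO=\frac\sigma2UO$ together span the volume $(\sigma/2)^i|B_F|$. Expand their exterior product by multilinearity in the columns of $B$. The coefficients are $i\times i$ minors of $LO$, which are at most one in absolute value by Hadamard's inequality. Hence
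\[
(\sigma/2)^i\,|B_F|\le\sum_{F'\supseteq F,\ |F'|=p}|B_{F'}| .
\]
When we sum over $F$, each $F'$ is counted $\binom pi$ times. Multiplying by $2^p$ gives Equation \eqref{eq:iv}.

\paragraph*{Step IV: a local packing}
Let $t_0=\sigma\sqrt p/2$ and
\[
f(t)=\frac{\vol(Z'+t\mathbb B^N)}{\vol(t\mathbb B^N)}=\sum_{j=0}^Nf_j\,t^{-j},\qquad f_j=\frac{\kappa_{N-j}}{\kappa_N}V_j .
\]
By Equation \eqref{eq:iv} and $\kappa_{N-p+i}\le\kappa_{N-p}\kappa_i$,
\[
f_{p-i}\,t_0^{-(p-i)}\le\binom pi\kappa_i\Big(\frac{\sqrt p}2\Big)^if_p\,t_0^{-p}.
\]
The sum $\sum_{i=0}^p\binom pi\kappa_i(\sqrt p/2)^i$ is the volume of $[-\frac12,\frac12]^p+\frac{\sqrt p}2\mathbb B^p$. This set lies in $\sqrt p\,\mathbb B^p$, so the sum is at most $(2\pi e)^{p/2}\le5^p$. Therefore
\[
f(t_0)\le5^p\sum_{j\ge p}f_j\,t_0^{-j}\le12^{-p}f(t_0/60).
\]
Take a maximal $(t_0/1500)$-separated subset of $Z'$. The balls of radius $\frac{26}{25}\cdot\frac{t_0}{60}$ around its points cover $Z'+\frac{t_0}{60}\mathbb B^N$. Since $N\le25p$, its cardinality is at least
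\[
(26/25)^{-N}f(t_0/60)\ge e^{-p}\,12^pf(t_0)\ge4^pf(t_0).
\]
On the other hand, a maximal $2t_0$-separated subset of $Z'$ has at most $f(t_0)$ points, by comparison of volumes, and the balls of radius $2t_0$ around them cover $Z'$. So some ball of radius $2t_0=\sigma\sqrt p$, with center $z_0\in E$, contains $4^p$ points of $Z'$ at mutual distance at least $t_0/1500$.

\paragraph*{Step V: Fano's inequality}
Lift these points to $Z$. Their mutual distances do not decrease, and by Equation \eqref{eq:tail} they are within squared distance $25p\sigma^2$ of $z_0$. Divide them by $10$. They remain in $Z\subseteq\X K_\delta$, they are $(t_0/15000)$-separated, and the corresponding laws of $\y$ have Kullback--Leibler divergence at most $p/8$ from $\mathcal N(z_0/10,\sigma^2I)$. By Fano's inequality, every test among them has average error probability at least
\[
1-\frac{p/8+\log2}{p\log4}\ge0.4 .
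\]
Hence $(n-1)\cE^*_{\hat R}(\delta)\ge0.4\,(t_0/30000)^2\ge10^{-10}p\sigma^2$. Since $\Psi+\sigma^2\le13p\sigma^2$, the theorem holds with $c=10^{-12}$, a value that we have not tried to optimize.\qed

\section{$D$-dimensional algorithm: proof of Theorem \ref{thm:alg}}\label{app:alg}
For $l<r$ we have $\tr\Lambda_l>0$, because $\Lambda=0$ would force $H$ to be the identity on the range of $\Xb$, and so $\tr H\ge r$. Thus $\delta_l$ is well defined. Moreover, $|\cP_l|\le3l+1$ for every $l\le r$.

Write $\mu=\X w$, $\Pi_l=\Pi_{\cP_l}$ and $\Psi=\Psi(\delta(w))$, and let $l_0=\max(1,\lceil\Psi/\sigma^2\rceil)$. Taking $H$ equal to the projection on the range of $\Xb$ shows that $\Psi\le r\sigma^2$, so $l_0\le r$.

\subsection{Bias}
We show that
\begin{equation}\label{eq:bias0}
\E\|(I-\Pi_{l_0})\mu\|^2\le6\,l_0\sigma^2 .
\end{equation}
If $l_0=r$, then $\X V_{\cP_r}$ is the whole column space of $\X$ and the left-hand side vanishes. Let now $l=l_0<r$. An optimal pair for $\Psi$ has $\tr H\le l$, so $\frac14\delta(w)^2\tr\Lambda_l\le\Psi\le l\sigma^2$, that is, $\delta(w)\le\delta_l$. Hence $\mu=\Pi_0\mu+\Xb v$ for some $v$ with $\|v\|_\infty\le\delta_l/2$.

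The vector $\Xb\hat v_l$ is the projection of $P_l\y=P_l\Xb v+P_l\epsilon$ on a convex set that contains $\Xb v$. By Equation \eqref{eq:proj},
\[
\E\|\Xb(\hat v_l-v)\|^2\le\|(I-P_l)\Xb v\|^2+\E\|P_l\epsilon\|^2\le4l\sigma^2 .
\]
For the rounding error, let $\gamma_j=\frac14\delta_l^2\lambda_j(\Xb^T\Xb)$. In an eigenbasis of $\Xb\Xb^T$ the diagonal entries of $H_l$ lie in $[0,1]$, so
\[
\sum_j\min(\sigma^2,\gamma_j)\le\sigma^2\tr H_l+\tfrac14\delta_l^2\tr\big(\Xb^T(I-H_l)\Xb\big)\le2l\sigma^2 .
\]
In particular $\gamma_{2l+1}<\sigma^2$. Lemma \ref{lem:round} and $\nu_j(S)\le\lambda_j(S)$ then give
\[
\E\|\Xb(\tilde v_l-\hat v_l)\|^2\le\sum_{j=1}^D\gamma_{\max(j,2l+1)}\le\sum_j\min(\sigma^2,\gamma_j)\le2l\sigma^2 .
\]
The rounding is conditionally unbiased, so the two errors add. Since $\Pi_0\mu+\Xb\tilde v_l\in\X V_{\cP_l}$, Equation \eqref{eq:bias0} follows.

\subsection{Variance}
Set $P_r=0$. For each $l\le r$, let $E_l$ be the span of $\mu$ and of the ranges of $P_l$ and $\Pi_l$, and let $\xi_l$ be the norm of the projection of $\epsilon$ on $E_l$. We have $\dim E_l\le1+2l+(3l+1)\le7l$.

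The space $E_l$ contains the fixed range of $P_l$. It is determined by $P_l\epsilon$ and by the coin flips of Algorithm \ref{alg:round}, which are independent of $(I-P_l)\epsilon$. Conditionally on them, $(\xi_l^2-\|P_l\epsilon\|^2)/\sigma^2$ is therefore chi-squared with $\dim E_l-\rank P_l$ degrees of freedom. So $\xi_l^2/\sigma^2$ is stochastically dominated by $\chi^2_{7l}$. Using $x_+\le4e^{x/4}$ and $\E e^{\chi^2_j/4}=2^{j/2}$, we obtain
\begin{equation}\label{eq:xi}
\E\xi_l^2\le7l\sigma^2,\qquad\sum_l\E(\xi_l^2-14l\sigma^2)_+\le4\sigma^2\sum_{l\ge1}(2/e)^{7l/2}\le3\sigma^2 .
\end{equation}

\subsection{Selection}
Let $e_l=\|\Pi_l\y-\mu\|$. Since $e_l^2\le\|(I-\Pi_l)\mu\|^2+\xi_l^2$, Equations \eqref{eq:bias0} and \eqref{eq:xi} give $\E e_{l_0}^2\le13l_0\sigma^2$. Moreover,
\[
\|\y-\Pi_l\y\|^2=\|\epsilon\|^2+e_l^2-2\langle\epsilon,\Pi_l\y-\mu\rangle ,
\]
and the last term is at most $2\xi_le_l\le e_l^2/2+2\xi_l^2$ in absolute value, because $\Pi_l\y-\mu\in E_l$. Comparing the selection criterion at $\hat l$ and at $l_0$, we get
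\[
\tfrac12e_{\hat l}^2+2\hat l\sigma^2\le\tfrac32e_{l_0}^2+2\xi_{l_0}^2+30l_0\sigma^2+2\big(\xi_{\hat l}^2-14\hat l\sigma^2\big).
\]
The right-hand side has expectation at most $(19.5+14+30)l_0\sigma^2+6\sigma^2\le70l_0\sigma^2$. The result follows from $|\hat\cP|\le4\hat l$ and $l_0\sigma^2\le\Psi+\sigma^2$.\qed

\section{Unsupervised aggregation: proof of Proposition \ref{prop:unsup}}\label{app:unsup}
Let $D=2^k$ and $n=D+k+1$, and index the features by $s\in\{-1,1\}^k$. Take an orthonormal family of vectors $e_1,\dots,e_k$ and $(g_s)_s$ in $\R^n$, all orthogonal to the constant vector. Let the column of index $s$ be
\[
\frac{k\sigma}D\sum_{j=1}^ks_je_j+\sigma\sqrt{k/D}\;g_s .
\]
All columns have the same norm, and we choose $\sigma$ so that they are standardized. The projection $H$ on the span of the $e_j$ and $\Lambda=(k\sigma^2/D)I$ form a feasible pair, so $\Psi(2)\le2k\sigma^2$.

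On $\R^D$ we use the inner product $\langle v,v'\rangle=\frac1D\sum_sv_sv'_s$, with norm $|v|$. The vectors $w^j=(s_j)_s$ belong to $K_2$ and have $|w^j|=1$, and
\[
\|\X v\|^2=k^2\sigma^2\sum_j\langle v,w^j\rangle^2+k\sigma^2|v|^2 .
\]
It is enough to prove the bound for a fixed partition and for the average error over $w^1,\dots,w^k$. If $|\cP|\ge k^2$, the variance alone is at least $k^2\sigma^2$, since $\X$ has full column rank. So assume $|\cP|<k^2$.

Consider a group that contains a fraction $\alpha$ of the indices $s$, and let $\bar s\in\R^k$ be their mean. By Jensen's inequality,
\[
\alpha\,e^{\|\bar s\|^2}\le\frac1D\sum_se^{\bar s^Ts}\le e^{\|\bar s\|^2/2},
\]
so $\|\bar s\|^2\le2\log(1/\alpha)$. Let $\beta_j$ be the norm of the projection of $w^j$ on $V_\cP$. Summing over the groups,
\[
\sum_j\beta_j^2=\sum_{\text{groups}}\alpha\|\bar s\|^2\le2\log|\cP|\le4\log k .
\]
Hence $\beta_j^2\le8\log k/k$ for at least half of the indices $j$.

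Fix such a $j$ and any $v\in V_\cP$. If $\langle v,w^j\rangle\le1/2$, then $\|\X(v-w^j)\|^2\ge k^2\sigma^2/4$. Otherwise $\beta_j|v|>1/2$, so $|v|^2\ge k/(32\log k)$, which is at least $4$ for large $k$. Then $|v-w^j|\ge|v|/2$ and $\|\X(v-w^j)\|^2\ge k^2\sigma^2/(128\log k)$. In both cases the squared bias at $w^j$ is at least $k^2\sigma^2/(128\log k)$, and averaging over $j$ concludes the proof.\qed

\end{document}
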